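# Minimax exponents for conditional treatment effects from outcome-free, treatment-free and covariate-only records

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax exponent for estimating a conditional average treatment effect at the center of the unit cube when complete records are supplemented by records that lack the outcome, the treatment, or both. The four samples are independent and come from one population. Treatment and response are binary, and exchangeability and overlap hold. The propensity and control mean have known Hölder orders $\alpha,\beta\in(0,1]$, and the effect has known order $\gamma\ge1$ or is constant. The covariate density is unknown and need not be smooth. It is bounded above and satisfies a lower mass bound around the target point.

For every choice of the four sample sizes, the minimax absolute error is the largest of five explicit terms, up to logarithms in the upper bound and an arbitrarily small power in the lower bound. Covariate-only records leave the exponent unchanged unless treatment-free records are present, and can then improve it. Treatment-free records meet a ceiling that outcome-free records do not: for a constant effect, an unlimited supply yields the root-$n$ exponent exactly when $\max(\alpha,\beta)\ge d/4$, where $d$ is the covariate dimension. We also characterize all sample compositions that attain the oracle exponent.

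## 1 Introduction

This paper identifies what each kind of incomplete record contributes to pointwise estimation of a conditional average treatment effect. A record with covariates $X\in[0,1]^d$ may show the treatment, the response, both, or neither. Let $n$ count the complete records, $N_A$ the records that show the treatment, $N_Y$ those that show the response, and $N$ all records. Let $\alpha,\beta,\gamma$ be the Hölder orders of the propensity, the control mean and the effect. Put $\bar\alpha=\max(\alpha,\beta)$ and
$$
D_0=2+\frac d\gamma,\qquad D=D_0+\frac d{\alpha+\beta},\qquad D_1=\frac d\gamma+\frac{d+4\alpha}{\alpha+\bar\alpha}.
$$
Theorem 2 shows that the minimax expected absolute error is $r_*^{1+o(1)}$, uniformly in the auxiliary counts, where
$$
r_*=\max\Big\{\underbrace{n^{-1/D_0}}_{r_1},\ \underbrace{(N_AN_Y)^{-1/D}}_{r_2},\ \underbrace{(nN)^{-1/D}}_{r_3},\ \underbrace{N_A^{-2/D_1}}_{r_4},\ r_5\Big\}\tag{1}
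$$
and
$$
r_5=\begin{cases}\min\{N_A^{-2/D},\ (N_A^2N^2)^{-1/(D+d/\alpha)}\},&\alpha\ge\beta,\\[2pt] \min\{N_A^{-2/D},\ (N_A^2N^{4\beta/d})^{-1/(D+2)}\},&\alpha<\beta.\end{cases}\tag{2}
$$

The model has binary treatment and response, exchangeability, overlap, and known orders $\alpha,\beta\in(0,1]$ and $\gamma\in[1,\infty]$. The value $\gamma=\infty$ means a constant effect. All records are drawn independently from one population. The covariate density is unknown, bounded above, and subject only to a lower mass bound on cubes centered at the target.

The starting point is CausalSmith [2026], which treats complete and outcome-free records under a known uniform design and obtains the rate $\max\{r_1,(nN_A)^{-1/D}\}$. That result suggests a symmetric law, with $nN_A$ replaced by $N_AN_Y$ when responses are also plentiful. The symmetric law is false, and the terms $r_3,r_4,r_5$ account for the whole discrepancy in the exponent. Three consequences follow.

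- **Treatments and responses are not interchangeable.** Enough outcome-free records always give the oracle rate $r_1$. Treatment-free records cannot take the rate below $n^{-2/D_1}$, and on their own they give no improvement when $\alpha=\beta$.
- **Two individually useless files can be useful together.** Suppose $N_A\ge N_Y$. Treatment-free records alone, or covariate-only records alone, do not improve on $(nN_A)^{-1/D}$. Together they can replace it by $(N_AN_Y)^{-1/D}$.
- **Returns can be delayed.** Without extra treatments, the rate does not move until $N$ exceeds $n^{d/(\bar\alpha D)}$, which can be polynomially larger than $n$.

The estimator solves an estimating equation built from pairs of nearby records. It recovers the conditional treatment variance by combining several spatial scales. When the propensity is rougher than the control mean, it also uses responses as stand-ins for treatments. The main lower bound has two ways of concealing a change in the effect. A random design makes the posterior switch from one to the other exactly where two records fall close together.

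Sections 2 and 3 give related work and the model. Section 4 constructs the estimator, Section 5 states the minimax results and sample requirements, and Section 6 discusses their limits. Proofs are in the appendices.

## 2 Related work

The closest result is CausalSmith [2026, Theorem 2]. It is sharp up to constants for outcome-free records, a known uniform design, $\alpha,\beta\le1$ and $\gamma\le3$. Formula (1) reduces to its rate when there are no treatment-free records. We borrow its use of independent samples of unequal size in a second-order correction, and its reading of a rate as a list of acquisition requirements.

With complete records only, (1) reduces to the rate $\max\{r_1,n^{-2/D}\}$ of Kennedy et al. [2024]. As in their lower bound, our design densities vanish between cells. Hou and Li [2026] treat uniform designs and rough designs bounded away from zero, for general smoothness orders. Their exponent for $\alpha,\beta\le1$ is the same. Both papers concern a single sample.

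Chakrabortty and Dai [2022] and Kallus and Mao [2020] study efficiency with scarce outcomes. Kennedy [2020] and Sundberg et al. [2026] study missing treatments, and Zhang et al. [2023, Appendix A] let treatment and outcome be missing separately. This literature includes missingness that depends on observed variables, and states its guarantees in terms of nuisance estimation errors. We assume a common population and ask for the minimax exponent when the nuisances may be too rough for first-order theory.

Several ingredients come from earlier work. Residualized estimating equations go back to Robinson [1988]. Close-pair estimators and hyperbolic truncation of higher-order statistics appear in Robins et al. [2008], and Algorithm 2 uses the combination rule of Smolyak [1963]. The fixed-design priors of Appendix B.2 are of the type used by Birgé and Massart [1995] and Robins et al. [2009]. Aronow and Lopatto [2026] couple a rough design to a regression prior by moment matching, and reweight the prior to cancel a Poisson normalizing factor. Appendix B.3 uses both devices, adding a second scale and a switch triggered by close pairs.

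## 3 Setup and assumptions

Fix the public parameters
$$
d\ge1,\quad \alpha,\beta\in(0,1],\quad \gamma\in[1,\infty],\quad L>\tfrac12,\quad \varepsilon\in(0,\tfrac12),\quad 0<p_-<1<p_+<\infty .
$$
Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on these unless a subscript says otherwise.

### 3.1 Variables and identifying restrictions

The norm $\|f\|_{H^s}$ on $[0,1]^d$ is the maximum of the sup norms of the partial derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder seminorms of those of top order. The norm $\|f\|_{H^\infty}$ equals $|f|$ for constant $f$ and is infinite otherwise. We set $1/\infty=0$.

A unit has covariates $X$, a binary treatment $A$ and binary potential responses $Y(0),Y(1)$, with $Y=Y(A)$. Write
$$
e(x)=E[A\mid X=x],\qquad \mu_a(x)=E[Y(a)\mid X=x],\qquad \tau=\mu_1-\mu_0 .
$$
Let $x_0=(1/2,\dots,1/2)$ and $Q(h)=x_0+[-h/2,h/2]^d$.

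**Assumption 1 (Unknown design).** $X$ has a density $p\le p_+$ on $[0,1]^d$, and $P\{X\in Q(h)\}\ge p_-h^d$ for all $0<h\le1$.

**Assumption 2 (Exchangeability and overlap).** $A\perp(Y(0),Y(1))\mid X$, and $\varepsilon\le e\le1-\varepsilon$.

**Assumption 3 (Hölder smoothness).** The conditional means have $[0,1]$-valued versions, satisfying the overlap bound, with $\|e\|_{H^\alpha},\|\mu_0\|_{H^\beta},\|\tau\|_{H^\gamma}\le L$.

Let $\mathcal M$ be the class of laws satisfying Assumptions 1–3. The target $\tau(x_0)$ is identified because $\tau$ is continuous and $x_0$ lies in the support of $X$. The marginal response regression is
$$
\eta(x)=E[Y\mid X=x]=\mu_0(x)+\tau(x)e(x).
$$

### 3.2 Sampling experiment and risk

**Assumption 4 (Four independent files).** The data are independent i.i.d. samples from one $P\in\mathcal M$: $n\ge1$ copies of $(X,A,Y)$, $m_A\ge0$ of $(X,A)$, $m_Y\ge0$ of $(X,Y)$, and $m_X\ge0$ of $X$.

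Thus $N_A=n+m_A$, $N_Y=n+m_Y$ and $N=n+m_A+m_Y+m_X$.

**Definition 1 (Minimax risks).** Let $R=\inf_{\hat\tau}\sup_{P\in\mathcal M}E_P|\hat\tau-\tau(x_0)|$, where the infimum includes randomized estimators. Let $R^p\le R$ be the same risk when the estimator is also given the density $p$.

### 3.3 Rate notation

For $r\in(0,1]$ put
$$
h=r^{1/\gamma},\quad K=r^{-2}h^{-d},\quad \delta_0=r^{1/(\alpha+\beta)},\quad \delta_1=r^{1/(\alpha+\bar\alpha)},\quad t_*=r^{(\bar\alpha-\alpha)/(\bar\alpha+\alpha)} .
$$
If $\alpha\ge\beta$, then $t_*=1$. If $\alpha<\beta$, then $\delta_1=\delta_0$ and $t_*=\delta_0^{\beta-\alpha}$. Substitution shows that $r\ge r_j$ is equivalent to condition (C$j$) below, with equality when $r=r_j$:

- **(C1)** $n\ge K$.
- **(C2)** $N_AN_Y\delta_0^d\ge K$.
- **(C3)** $nN\delta_0^d\ge K$.
- **(C4)** $N_A^2\delta_1^d\ge t_*^2K$.
- **(C5)** $N_A^2\delta_0^d\max(1,N\delta_1^d)^2\ge K$ if $\alpha\ge\beta$, and $N_A^2\delta_0^d\ge K\min(1,N^{-2\beta/d}/r)^2$ if $\alpha<\beta$.

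## 4 Estimation with partial records

Set $r=r_*$ and $\ell=\log(1/r)$. If $r$ exceeds a small constant, the estimator returns zero. Otherwise let $Q=Q(h)$, and let $\delta$ be the largest number $h2^{-j}$ not exceeding $\min(\delta_0,h/\ell)$. A *cube* is a dyadic subcube of $Q$. A *cell* $c$ is a cube of side $\delta$, with center $x_c$.

Cut each file into $\lceil C\ell^3\rceil$ equal parts, dropping remainders. A *fold* consists of one part of each file, and $M_X$ denotes its total size. Every empirical quantity below uses a fresh fold. Let $\delta_X$ be the smallest dyadic side with $\delta_X\ge\delta$ and $M_X\delta_X^d\ge\ell^2$.

**Definition 2 (Histograms and cube means).** For a cube $I$, put $[g]_I=|I|^{-1}\int_I gp$ and $p_I=[1]_I$. If $g=E[Z\mid X]$, the *histogram* of $g$ is
$$
\widehat{[g]}_I=\frac1{M|I|}\sum_{i=1}^M Z_i1\{X_i\in I\},
$$
computed from the $M$ records of a fold that show $Z$. The histogram of a difference such as $\eta-te$, with $t$ known, is the difference of the two histograms. The *cube-mean estimate* of $[g]_I/p_I$ is
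$$
\widehat{[g]}_I\,\iota_I,\qquad \iota_I=\frac{|I|(M_X+1)}{k_I+1},
$$
where $k_I$ counts the records of another fold that fall in $I$.

**Algorithm 1 (Screening).** Compute the histogram $\hat p_I$ on every cube of side at least $\delta_X$. Retain a cell if $\hat p_I\ge p_-/4$ for every such cube containing it. Cube-mean estimates are set to zero on cubes with no retained cell.

Let $\mathcal P$ be the polynomials of degree at most $\lceil\gamma\rceil-1$, or the constants if $\gamma=\infty$. Give $\mathcal P$ the inner product $\langle q,q'\rangle=h^{-d}\int_Qqq'$. The Taylor polynomial $\tau_Q$ of $\tau$ at $x_0$ satisfies $|\tau-\tau_Q|\lesssim r$ on $Q$. For a suitable constant $C_0$ it belongs to the closed convex set
$$
\mathcal K=\{t\in\mathcal P:\ \sup_Q|t|+\sup_Q|\nabla t|\le C_0\}.
$$

**Definition 3 (Pair form).** For $q\in\mathcal P$,
$$
B_q(g,g')=(\delta/h)^d\sum_{c\ \text{retained}}q(x_c)\,[g]_c\,[g']_c .
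$$

A product of two histograms estimates $B_q$ without bias. If both factors need the treatment, however, the estimate depends on close pairs of treatment records, which may be too rare. The next algorithm uses arbitrary records for the close pair and takes the treatments from farther away.

**Algorithm 2 (Multiscale estimate of $B_q(wg,w'g)$).** The inputs are known bounded weights $w,w'$ and a scale $\Delta\in[\delta_X,1]$.

1. Let $J$ be the largest integer with $2^{J-1}\delta_X^2\le\Delta^2$, and put $s_j=\min(2^{j-1}\delta_X,h)$.
2. Let $g_0=g$. For $j\ge1$, let $g_j$ equal $[g]_I/p_I$ on each cube $I$ of side $s_j$.
3. Estimate
$$
\sum_{j=0}^JB_q(wg_j,w'g_{J-j})-\sum_{j=1}^JB_q(wg_j,w'g_{J+1-j})\tag{3}
$$
term by term. Use a histogram for $[wg_0]_c$. For $j\ge1$, estimate $[wg_j]_c$ by the histogram of $w$, from all records of a fold, times the cube-mean estimate of $g_j$. Treat $w'$ in the same way.

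For a candidate $t\in\mathcal K$, put $T=\sup_Q|t|$ and $f=\eta-te$. Given a weight $\omega$, define $G\in\mathcal P$ by
$$
\langle q,G\rangle=B_q\big(\omega e(\mu_1-t),1\big)-B_q(\omega e,f).\tag{4}
$$

**Algorithm 3 (Estimate of $G$).** The inputs are $t\in\mathcal K$ and a number $\rho\ge r$. Put $\Delta=\delta_1$ if $\alpha\ge\beta$, and $\Delta=(rT)^{1/(2\beta)}$ if $\alpha<\beta$. Let $q$ run through an orthonormal basis of $\mathcal P$. Estimate the first term of (4) by histograms, using $E[\omega A(Y-t)\mid X]=\omega e(\mu_1-t)$. Choose $\omega$ and estimate the second term as follows.

1. **Direct branch.** Take $\omega=1$ and use histograms if any of these holds:
   - (a) $\delta_0>h/\ell$ or $\beta>d/2$;
   - (b) $\alpha<\beta$ and $T\le\max\{t_*,(N_A/N_Y)^{1/2},\rho\}$;
   - (c) $\Delta<\delta_X$.
2. **Treatment branch.** Otherwise, if $\alpha\ge\beta$, take $\omega=1$. Use histograms for $B_q(e,\eta)$ and Algorithm 2 for $B_q(e,te)$.
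3. **Response branch.** Otherwise take $w=t/T$ and $\omega=w^2$. Since $te=\eta-f$,
$$
B_q(\omega e,f)=T^{-1}\{B_q(w\eta,f)-B_q(wf,f)\}.\tag{5}
$$
Use histograms for the first form on the right and Algorithm 2 for the second.

Identity (5) lets responses stand in for treatments. Near the truth, $f$ is close to $\mu_0$, so the remaining square involves the smoother nuisance.

**Definition 4 (Iterated estimator).** Start from $t_0=0$ and $\rho_0=C_0$. Let $\hat G_k$ be the coordinatewise median of $\lceil C\ell\rceil$ runs of Algorithm 3 at $(t_k,\rho_k)$. Set
$$
t_{k+1}=\operatorname{Proj}_{\mathcal K}(t_k+\hat G_k/C_1),\qquad \rho_{k+1}=\Big(1-\frac{c_1}{2C_1}\Big)\rho_k+C_2\ell^{C_2}r .
$$
Here $c_1,C_1$ come from Lemma 1 and $C_2$ is a large constant. After $\lceil C\ell\rceil$ steps, output $\hat\tau=t_k(x_0)$.

**Theorem 1 (Upper bound).** *Under Assumptions 1–4, for all sample sizes,*
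$$
\sup_{P\in\mathcal M}E_P|\hat\tau-\tau(x_0)|\le Cr_*\log^C(3/r_*).
$$

## 5 Minimax precision and sample requirements

**Theorem 2 (Partial-record frontier).** *Fix the public parameters of Section 3, so in particular $\alpha,\beta\in(0,1]$ and $\gamma\in[1,\infty]$. Under Assumptions 1–4, for every $\nu>0$ there is $c_\nu>0$ such that, for all $n\ge1$ and $m_A,m_Y,m_X\ge0$,*
$$
c_\nu\,r_*^{1+\nu}\le R\le Cr_*\log^C(3/r_*).
$$

**Theorem 3 (Supplied design).** *In the same setting, put $r_p=\max(r_1,r_2,r_4)$. Then*
$$
c\,r_p\le R^p\le Cr_p\log^C(3/r_p).
$$

Each term corresponds to one task.

- $r_1$: only complete records show the product $AY$.
- $r_2$: removing fine-scale confounding needs a treatment and a response at nearly the same covariate value.
- $r_3$: close pairs occur where the density is high, so the complete records must be reweighted to match. This needs a close neighbor of any type.
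- $r_4$: the treatment variance $e(1-e)$ needs pairs of treatments. When $\alpha<\beta$, responses can partly replace them, and the hard instance has a small nonzero effect of order $t_*$.
- $r_5$: the treatment variance must also be reweighted to match the close pairs.

By Theorem 3, the terms $r_3$ and $r_5$ are the price of not knowing the design.

**Proposition 1 (Acquisition requirements).** *Put $q_*=d/\{(\alpha+\beta)D_0\}$.*

1. *We have $r_*=r_1$ if and only if*
$$
N_AN_Y\ge n^{1+q_*},\qquad N\ge n^{q_*},\qquad N_A\ge n^{D_1/(2D_0)} .
$$
2. *If $N_A\ge N_Y$, then $r_*=\max\{r_1,\min(N_AN_Y,nN)^{-1/D}\}$. If in addition $m_Y=0$ or $m_X=0$, then $r_*\asymp\max\{r_1,(nN_A)^{-1/D}\}$.*
3. *If $m_A=0$, then $r_*\ge\max\{r_1,n^{-2/D_1}\}$, with equality for all sufficiently large $m_Y$. For a constant effect and $n\ge2$, this limit is $n^{-1/2}$ if and only if $\bar\alpha\ge d/4$.*
4. *If $m_A=0$ and $N\le n^{d/(\bar\alpha D)}$, then $r_*$ equals the complete-record rate $\max\{r_1,n^{-2/D}\}$.*

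When $q_*>1$, outcome-free records alone reach the oracle rate at $N_A=n^{q_*}$. By part 1, it suffices to have $n^{(1+q_*)/2}$ treatments and as many responses, provided $n^{q_*}$ covariate vectors are available.

For an example, take a constant effect with $d=9$, $\alpha=1$ and $\beta=1/2$. Then $D=8$ and $D_1=13/2$. All five terms occur, as the table shows. Counts are given up to constant factors.

| $N_A$ | $N_Y$ | $N$ | Order of $r_*$ | Governing term |
|---|---|---|---|---|
| $n$ | $n$ | $n$ | $n^{-1/4}$ | complete-record rate |
| $n$ | $n^{3/2}$ | $n^{3/2}$ | $n^{-5/17}$ | $r_5$ |
| $n$ | $n^3$ | $n^3$ | $n^{-4/13}$ | $r_4$ |
| $n^2$ | $n^2$ | $n^2$ | $n^{-3/8}$ | $r_3$ |
| $n^2$ | $n$ | $n^3$ | $n^{-3/8}$ | $r_2$ |
| $n^2$ | $n^2$ | $n^3$ | $n^{-1/2}$ | $r_1$ |

## 6 Discussion and limitations

A partial file has no value of its own in this model, since its contribution depends on the other files. In the last three rows of the table, extra responses and extra covariates together give the root-$n$ exponent, although neither helps alone. An acquisition plan that evaluates one source at a time would miss this gain.

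It also matters which variable is expensive to ascertain. If it is the response, routine records can remove the whole cost of rough confounding. If it is the treatment, a polynomial cost remains whenever $D_1>2D_0$.

### 6.1 Limitations and future work

Theorem 2 identifies the exponent but leaves subpolynomial factors open. The estimator is a theoretical construction that uses known smoothness orders and many sample splits.

The lower bounds for $r_2,\dots,r_5$ use densities that vanish on thin strips. The upper bound covers densities bounded away from zero, but we do not prove a matching lower bound for that smaller class.

Nuisance orders above one are not covered. There a rough design changes even the complete-record exponent [Hou and Li, 2026]. Selective labeling, population shift and missing covariates are also outside the experiment.

# Appendices

## A Upper-bound proofs

Here $r=r_*$ is below a small constant, and (C1)–(C5) hold. Write $x\lessapprox y$ for $x\le C\ell^Cy$.

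By (C1), $nh^d\ge r^{-2}$. Each fold therefore contains $\gtrapprox n$ complete records, $\gtrapprox N_A$ treatments, $\gtrapprox N_Y$ responses and $\gtrapprox N$ records in all. It also follows that $\delta_X\le h$ exists. By its minimality,
$$
N\delta_X^d\ge1,\qquad\text{and either }\delta_X=\delta\ \text{ or }\ N\delta_X^d\lessapprox1.\tag{6}
$$

Algorithm 1 examines at most $2\delta^{-d}$ cubes. By Bernstein's inequality, each has $|\hat p_I-p_I|>p_-/8$ with probability at most $2e^{-c\ell^2}$. Thus with probability at least $1-r$ none does. We condition on a screening fold with this property.

Every cube of side at least $\delta_X$ that contains a retained cell then has $p_I\ge p_-/8$. The discarded cells are covered by disjoint maximal cubes with $p_I\le3p_-/8$. Hence the retained cells have total probability at least $5p_-h^d/8$.

### A.1 The population equation

**Lemma 1 (Approximation and positivity).** *Let $t\in\mathcal K$. Take $\omega=1$, or take $\omega=t^2/T^2$ with $\alpha<\beta$ and $T\ge t_*$. There is a symmetric operator $\Gamma$ on $\mathcal P$, with eigenvalues in a fixed interval $[c_1,C_1]\subset(0,\infty)$, such that*
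$$
\|G-\Gamma(\tau_Q-t)\|\lesssim r+(\delta^\alpha+\delta/h)\|\tau_Q-t\|.
$$

*Proof.* For $q\in\mathcal P$, equivalence of norms gives $\sup_Q|q|\asymp\|q\|$ and $\sup_Q|\nabla q|\lesssim\|q\|/h$.

The oscillation of $\omega$ on a cell is $O(\delta^\alpha)$. Indeed, in the second case it is $O(\delta/T)$, and $T\ge\delta^{\beta-\alpha}\ge\delta^{1-\alpha}$.

Let a bar denote the $p$-weighted mean on a cell $c$. The contribution of $c$ to (4) is $(\delta/h)^dq(x_c)p_c^2$ times
$$
\big\{\overline{\omega e\mu_0}-\overline{\omega e}\;\overline{\mu_0}\big\}+\big\{\overline{\omega e(\tau-t)}-\overline{\omega e}\;\overline{e(\tau-t)}\big\}.
$$
The first bracket is a covariance of functions with oscillations $O(\delta^\alpha)$ and $O(\delta^\beta)$, so it is $O(r)$. The second equals
$$
\{\omega e(1-e)(\tau_Q-t)\}(x_c)+O\big(r+(\delta^\alpha+\delta/h)\|\tau_Q-t\|\big).
$$
This proves the expansion, with
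$$
\langle q,\Gamma q'\rangle=(\delta/h)^d\sum_{c\ \text{retained}}p_c^2\,\{\omega e(1-e)qq'\}(x_c).
$$

The upper eigenvalue bound follows from $p_c\le p_+$. For the lower bound take $\|q\|=1$, and let $\psi$ be $q$ or $qt/T$, so that $\psi^2=\omega q^2$. By compactness, $\sup_Q|\psi|\asymp1$. By Remez's inequality there is a constant $c>0$ such that $|\psi|\le c$ on at most a fraction $p_-/(8p_+)$ of $Q$. The integral of $|\psi|p$ over the retained cells is therefore at least $cp_-h^d/2$.

Replacing $\psi$ by its values at cell centers changes this integral by $O(h^d/\ell)$. The Cauchy–Schwarz inequality and overlap now give $\langle q,\Gamma q\rangle\gtrsim1$. ∎

### A.2 Sampling bounds

Call a random function an *$(M,s)$-estimate* if it is constant on cubes of side $s$, its expectation is $O(1)$, and the covariance matrix of its values on those cubes has operator norm $\lessapprox1/(Ms^d)$.

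**Lemma 2 (Products of cube estimates).**

1. *A histogram from $\gtrapprox M$ records of a variable bounded by $T\lesssim1$ is an $(M/T^2,s)$-estimate.*
2. *Let $s\ge\delta_X$ and $M\lesssim N$. If the histogram of $g$ is an $(M,s)$-estimate, so is its cube-mean estimate. The latter has bias $O(e^{-c\ell^2})$ on cubes containing a retained cell.*
3. *Let $\hat g_i$ be at most four independent $(M_i,s_i)$-estimates, and let $\phi$ be deterministic and $O(1)$. Then*
$$
\operatorname{Var}\Big(h^{-d}\int_Q\phi\prod_i\hat g_i\Big)\lessapprox h^{-d}\sum_{S\ne\emptyset}\frac{\min_{i\in S}s_i^d}{\prod_{i\in S}M_is_i^d},\tag{7}
$$
*where $S$ ranges over subsets of the factors.*

*Proof.* 1. The cubes are disjoint. With $M'$ records, the variance of $\sum_I\phi_I\widehat{[g]}_I$ is therefore at most $T^2p_+\sum_I\phi_I^2/(M's^d)$.

2. Write $P_I=p_I|I|$, which is of order $s^d$ on the cubes in question. The binomial law gives
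$$
E\iota_I=\{1-(1-P_I)^{M_X+1}\}/p_I,
$$
and this proves the bias bound. If $k$ is binomial with parameters $(m,P_I)$, then $E(k+1)^{-j}\le j!\,(mP_I)^{-j}$. In particular $E\iota_I^2\lesssim1$.

Deleting one record changes only the count of its own cube. With $k_I'$ binomial $(M_X-1,P_I)$, the Efron–Stein inequality gives
$$
\operatorname{Var}\sum_I\phi_I\iota_I\le M_X\sum_I\phi_I^2P_I\,s^{2d}(M_X+1)^2E(k_I'+1)^{-4}\lesssim\frac{\sum_I\phi_I^2}{M_Xs^d}.
$$
Conditioning on $\iota$ and applying the law of total variance proves the claim.

3. Write $\hat g_i=E\hat g_i+Z_i$ and expand the product. Terms with different sets $S$ of centered factors are uncorrelated. With $s=\min_{i\in S}s_i$, the term for $S$ is
$$
(s/h)^d\sum_I\bar\phi_I\prod_{i\in S}Z_i(I),
$$
where the sum is over the $(h/s)^d$ cubes of side $s$ and $\bar\phi_I=O(1)$. Different cubes give different coordinates of $\bigotimes_{i\in S}Z_i$. By independence, the covariance of this tensor has norm $\lessapprox\prod_{i\in S}(M_is_i^d)^{-1}$. This gives (7). ∎

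In particular, estimating $B_q$ with $\|q\|=1$ by an $(M,\delta)$-estimate times an $(M',\delta)$-estimate has variance
$$
\lessapprox h^{-d}\Big\{\frac1M+\frac1{M'}+\frac1{MM'\delta^d}\Big\}.\tag{8}
$$

**Lemma 3 (Multiscale square).** *Let $\|q\|=1$ and $h^{-d}\lesssim M\lesssim N$. Suppose that the histograms of $g$, $wg$ and $w'g$ are $(M,s)$-estimates at each side $s$, and that $g$ oscillates by at most $H(s)$ on cubes of side $s$. Then Algorithm 2 has*
$$
|\text{bias}|\lessapprox e^{-c\ell^2}+\max\{H(s)H(s'):\ s,s'\ge\delta,\ ss'\le\Delta^2\},
$$
$$
\text{variance}\lessapprox h^{-d}\Big\{\frac1M+\frac1{MN\delta^d}+\frac1{M^2\Delta^d}+\frac1{M^2N^2\delta^d\Delta^{2d}}\Big\}.\tag{9}
$$

*Proof.* **Bias.** Substitute $g_j=g-\epsilon_j$ in (3), where $\epsilon_0=0$ and $|\epsilon_j|\le H(s_j)$. The terms with no $\epsilon$ sum to $B_q(wg,w'g)$, and the terms with one $\epsilon$ cancel. Each remaining term has indices $j,k\ge1$ with $j+k\le J+1$, so $s_js_k\le\Delta^2$. There are $O(\ell)$ such terms. Lemma 2(2) accounts for the bias of the cube means.

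**Variance for indices $j,k\ge1$.** Let $s\le s'$ be the two sides. The factors are two $(N,\delta)$-estimates, an $(M,s)$-estimate and an $(M,s')$-estimate. Since $Ns^d\ge1$ and $M\lesssim N$, the sum in (7) is at most a constant times
$$
\frac1M+\frac1{MN\delta^d}+\frac1{M^2s'^d}+\frac1{M^2N^2\delta^ds^ds'^d}.
$$
If $s'<h$, then $j+k\ge J$ gives $ss'\ge\Delta^2/4$ and $s'\ge\Delta/2$, and (9) follows. If $s'=h$, then $Mh^d\gtrsim1$ and $Ns^d\ge1$ bound the last two terms by the first two.

**Variance for indices $0$ and $J$.** With $s'=s_J$, the sum in (7) is at most a constant times
$$
\frac1M+\frac1{MN\delta^d}+\frac1{M^2s'^d}+\frac1{M^2N\delta^ds'^d}.
$$
The case $s'=h$ is as before. Otherwise $s'\ge\Delta^2/(2\delta_X)\ge\Delta/2$. By (6), $\delta_X^d\lessapprox\delta^d+1/N$, so the last term is
$$
\lessapprox\frac1{M^2N\Delta^{2d}}+\frac1{M^2N^2\delta^d\Delta^{2d}}.
$$
Since $N\Delta^d\ge N\delta_X^d\ge1$, this also satisfies (9). ∎

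### A.3 The three branches

**Lemma 4 (One update).** *If $t\in\mathcal K$ and $\rho\ge\max(r,\|\tau_Q-t\|)$, the output of Algorithm 3 satisfies*
$$
E\|\hat G-G\|^2\lessapprox(r+r^\alpha\rho)^2 .
$$

*Proof.* Recall that $h^{-d}=r^2K$. A variance of the form $h^{-d}\{\cdots\}$ is thus $\lessapprox r^2$ when each term in braces is $\lessapprox1/K$.

Under condition (a) of the algorithm, $n^2\delta^d\gtrapprox K$. If $\delta_0>h/\ell$, this follows from $\delta\asymp h/\ell$ and $nh^d\ge1$. If instead $\beta>d/2$, it follows from $\delta_0^d\ge r^2$ and $n^2\ge Kr^{-2}$. When (a) fails, $\delta\asymp\delta_0$.

In every case, then, (C2) and (C3) hold with $\delta$ in place of $\delta_0$, up to logarithms. By (8), the estimates of the first term of (4) and of $B_q(e,\eta)$ have variance $\lessapprox r^2$. Both are unbiased.

**1. Direct branch.** Put $T_0^2=N_A^2\delta^d/K$. By (8), the unbiased estimate of $B_q(e,te)$ has standard deviation $\lessapprox r+rT/T_0$.

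Under (a), $T_0\gtrapprox1\gtrsim T$. Suppose from now on that (a) fails.

Under (b), conditions (C4) and (C2) give $T_0\gtrsim\max\{t_*,(N_A/N_Y)^{1/2}\}$. Hence $rT/T_0\lesssim r+\rho r/t_*$, and $r/t_*=r^{2\alpha/(\alpha+\beta)}\le r^\alpha$.

If only (c) holds, then $\delta\le\delta_0\le\Delta<\delta_X$, so (6) gives $N\Delta^d\lessapprox1$. For $\alpha\ge\beta$, (C5) then gives $T_0\gtrapprox1$. For $\alpha<\beta$, we obtain $T\lessapprox\min(1,N^{-2\beta/d}/r)$, and (C5) gives $T\lessapprox T_0$.

**2. Treatment branch.** Apply Lemma 3 with $g=e$, $M=N_A$ and $H(s)\asymp s^\alpha$. The bias is $\lessapprox\delta_1^{2\alpha}=r$. Since $N\delta_1^d\ge1$, the four terms of (9) are controlled by (C1), (C3), (C4) and (C5), respectively.

**3. Response branch.** Here $\alpha<\beta\le d/2$, $T>\max(t_*,\rho)$ and $N\Delta^d\ge1$. Also $M:=N_A/T^2<N_Y$, so the histograms of $f$ and $wf$ are $(M,s)$-estimates. By (8) and (9), the estimate of (5) has variance
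$$
\lessapprox h^{-d}\Big\{\frac1{N_A}+\frac1{N_AN_Y\delta^d}+\frac{T^2}{N_A^2\Delta^d}+\frac{T^2}{N_A^2\delta^d(N\Delta^d)^2}\Big\}.
$$
The first two terms are $O(1/K)$ by (C1) and (C2).

For the third, $\Delta^d/T^2=r^{d/(2\beta)}T^{d/(2\beta)-2}$. If $\beta\le d/4$, this is nondecreasing in $T$, so it is at least $\delta_0^d/t_*^2\ge K/N_A^2$ by (C4). If $\beta>d/4$, it is $\gtrsim r^2\ge K/N_A^2$.

For the fourth, $(N\Delta^d)^2\ge(N\Delta^d)^{4\beta/d}=N^{4\beta/d}r^2T^2$, and also $(N\Delta^d)^2\ge1\gtrsim T^2$. Condition (C5) therefore makes this term $O(1/K)$.

It remains to bound the bias. We have $f=\mu_0+(\tau-t)e$, where $\tau-t$ has a bounded Lipschitz constant and is $O(\rho)$ on $Q$. Thus $H(s)\lesssim s^\beta+\rho s^\alpha$. For $s\ge\delta$ we also have $s^\alpha\lesssim s^\beta/t_*$. For the pairs $(s,s')$ in Lemma 3,
$$
\frac{H(s)H(s')}T\lesssim\frac{\Delta^{2\beta}}T\Big(1+\frac\rho{t_*}\Big)+\frac{\rho^2\Delta^{2\alpha}}T\lesssim r+\rho\,\frac r{t_*}+\rho\,r^{\alpha/\beta}\lesssim r+r^\alpha\rho .
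$$
Finally, $e^{-c\ell^2}/T\lesssim r$ because $T\ge r$. ∎

## B Lower bounds

### B.1 Admissible laws and testing

Encode the binary variables by $s_A=2A-1$ and $s_Y=2Y-1$. Given functions $u,v,\tau$, set
$$
e=\frac{1+u}2,\qquad \mu_0=\frac{1-\tau+v-\tau u}2,\qquad \mu_1=\mu_0+\tau,
$$
and draw $A,Y(0),Y(1)$ independently given $X$. Then $\eta=(1+v)/2$. Relative to fair signs, a complete record has conditional density
$$
1+s_Au+s_Yv+s_As_Yw,\qquad w=uv+\tau(1-u^2).\tag{10}
$$
Outcome-free and treatment-free records have densities $1+s_Au$ and $1+s_Yv$.

Since $\gamma\ge\beta$ and $L>1/2$, Assumptions 2 and 3 hold whenever
$$
\|u\|_{H^\alpha},\quad\|v-\tau u\|_{H^\beta},\quad\|\tau\|_{H^\gamma}\quad\text{are at most a small constant.}\tag{11}
$$
For a small enough constant, all three record densities are also at least $1/2$.

**Sites.** Partition $Q=Q(h)$ into *blocks* of side $\Delta$, and each block into *cells* of side $\delta$. Take $h/\Delta$ and $\Delta/\delta$ to be odd integers, so that $x_0$ is the center of a block and of a cell. Any prescribed scales $\delta\le\Delta\le h$ can be rounded down to such a grid within a factor of 9.

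Fix a small $\vartheta>0$. The *core* of a cube is the concentric cube with side shrunk by the factor $1-\vartheta$. For each cube $I$, let $\varphi_I$ be a rescaled copy of one smooth $[0,1]$-valued bump, equal to 1 on the core and supported inside $I$. When $\gamma=\infty$, take $\varphi_Q\equiv1$.

The *site* $E_z$ of a cell $z$ is the intersection of the cores of the cell, its block and $Q$. We use unnormalized designs $\tilde p$ that equal 1 outside $Q$, equal a number $\pi_z\in[1-\vartheta,1+\vartheta]$ on $E_z$, and vanish elsewhere.

At each of the three levels, the gaps occupy at most a fraction $2d\vartheta$ of any cube centered at $x_0$. For small $\vartheta$, therefore, $\int\tilde p\ge1/2$ and $p=\tilde p/\int\tilde p$ satisfies Assumption 1.

**Poisson experiment.** Replace the four files by independent Poisson samples with covariate intensities $100n\tilde p$, $100m_A\tilde p$, $100m_Y\tilde p$ and $100m_X\tilde p$. Write $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for squared Hellinger distance.

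**Lemma 5 (Testing reduction).** *Suppose two priors on admissible $(\tilde p,u,v,\tau)$, with $\int\tilde p\ge1/2$, give $\tau(x_0)$ two fixed values at distance $g$. If their Poisson mixtures satisfy $H^2\le1/4$, then $R\ge g/12$. If both priors use the same fixed design, then $R^p\ge g/12$.*

*Proof.* Given its size, each Poisson file is an i.i.d. sample from the normalized law. By Chebyshev's inequality, it falls short of the original size with probability at most $1/48$.

Apply an estimator with maximal risk $R'$ to the required numbers of records, and choose the hypothesis with the nearer target. The two error probabilities sum to at most $1/6+4R'/g$. They sum to at least $1-H\ge1/2$. ∎

### B.2 Three bounds with a fixed design

**Lemma 6 (Supplied-design converse).** $R^p\ge c\max(r_1,r_2,r_4)$.

*Proof.* Let $r$ be the maximum, so (C1) holds. Below, $c$ is a small constant and the $\sigma_z$ are independent fair signs. Each case concludes by Lemma 5.

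**1. The case $r=r_1$.** Take the uniform design, $u=v=0$ and $\tau=\pm cr\varphi_Q$. Only complete records distinguish the two laws, and $H^2\lesssim nh^dc^2r^2=c^2$.

**2. The case $r=r_2$.** Equality in (C2) and $K\le n$ give $N_A\delta_0^d\le1$ and $N_Y\delta_0^d\le1$. Since $nh^d\ge1$, also $\delta_0\le h$. Take $\Delta=\delta\asymp\delta_0$, $\pi_z=1$, $a=c\delta^\alpha$ and $b=c\delta^\beta$. For $\theta=\pm1$, set
$$
u=a\sum_z\sigma_z\varphi_z,\qquad v=\theta b\sum_z\sigma_z\varphi_z,\qquad \tau=-\frac{\theta ab}{1-a^2}\varphi_Q .
$$
Then (11) holds, the targets differ by $\asymp r$, and $w=0$ on every site.

Fix a site. Let $\lambda_A,\lambda_Y\lesssim1$ be its expected numbers of records showing the treatment and the response. Let $k$ count the records showing at least one of them, and let $L_\theta\ge2^{-k}$ be the mixture density relative to fair signs. The exponential formula for Poisson processes gives, under fair signs,
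$$
E[2^kL_\theta L_{\theta'}]=e^{Ek}\cosh(2\lambda_Aa^2+2\theta\theta'\lambda_Yb^2).
$$
The site's squared Hellinger distance is therefore at most
$$
E[2^k(L_+-L_-)^2]=4e^{Ek}\sinh(2\lambda_Aa^2)\sinh(2\lambda_Yb^2)\lesssim\lambda_A\lambda_Ya^2b^2 .
$$
The sites are independent, so $H^2\lesssim N_AN_Yh^d\delta^da^2b^2\lesssim c^4$.

**3. The case $r=r_4$.** Equality in (C4) gives $N_A\delta_1^d\le1$, so $\delta_1\le h$. Take $\Delta=\delta\asymp\delta_1$, $\pi_z=1$, $a=c\delta^\alpha$ and $t=ct_*$. Both hypotheses have $v=0$. The first has $u=0$ and $\tau=t$. The second has
$$
u=a\sum_z\sigma_z\varphi_z,\qquad \tau=t+\frac{ta^2}{1-a^2}\varphi_Q .
$$
Since $t_*\delta_1^\alpha=\delta_1^{\bar\alpha}$ and $t_*\delta_1^{2\alpha}=r$, condition (11) holds and the targets differ by $\asymp r$.

Under both hypotheses, $w=t$ on the support of the design. Records without a treatment carry no information. The exponential formula gives
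$$
1+\chi^2=\prod_z\cosh\Big\{100|E_z|a^2\Big(m_A+\frac n{1-t^2}\Big)\Big\}\le\exp(CN_A^2h^d\delta^da^4)\le e^{Cc^4},
$$
and $H^2\le\chi^2$. ∎

### B.3 A prior that switches at close pairs

In Lemma 6, the second construction is exposed by close treatment–response pairs and the third by pairs of treatments. The next construction uses the second mechanism in blocks without a close pair and the third in blocks with one.

**Theorem 4 (Switching mixture).** *There are constants $c_0,C$ and, for each integer $k\ge2$, constants $\kappa=\kappa_k\in(0,1)$ and $C_k$ with the following property. Take a grid $\delta\le\Delta\le h$ as in Appendix B.1. Let $a,b>0$ and $a_1,t\ge0$ satisfy*
$$
a\delta^{-\alpha},\quad b\delta^{-\beta},\quad a_1\Delta^{-\alpha},\quad ta_1\Delta^{-\beta},\quad t,\quad abh^{-\gamma}\ \le\ c_0,\tag{12}
$$
*with $h^{-\gamma}=1$ if $\gamma=\infty$. Suppose one of these cases holds:*

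- *(i) $a_1=t=0$ and $\Delta=\delta$. Put $W=nN$.*
- *(ii) $ta_1^2=ab$. Put $W=N_A^2(1+N\Delta^d)^2$.*

*Then there are two admissible priors with $\tau(x_0)=t\pm\kappa ab$ whose Poisson mixtures satisfy*
$$
H^2\le C\delta^{-d}(C\Omega)^k+C_k(ab+a_1^2)^2h^d\delta^dW,\qquad \Omega=\max(N_A\Delta^d,\ N\delta^d,\ N^2\delta^d\Delta^d).
$$

*Proof.* Put $J=k+k^2$ and index the hypotheses by $\theta=\pm1$. The blocks receive independent latent variables. We describe one block.

**1. The design variables.** Let $\pi$ be uniform on $[1-\vartheta,1+\vartheta]$. The Gram matrix of the monomials is invertible, so there is a polynomial $g$ with
$$
E[g(\pi)\pi^j]=0\quad(j=0,1),\qquad E[g(\pi)\pi^j]=E\pi^j\quad(2\le j\le J).
$$
Let $\xi$ be uniform on $[-\xi_0,\xi_0]$, where $\xi_0=1/(2+\sup|g|)$. Given $\xi$, let the $\pi_z$ in the block be independent, with density $1+\xi g$ relative to $\pi$. Call this the *reference law*. Under it,
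$$
E[\pi_z^j\mid\xi]=1\quad(j=0,1),\qquad E[\pi_z^j\mid\xi]=(1+\xi)E\pi^j\quad(2\le j\le J).\tag{13}
$$
In the same way, choose a polynomial $F$ such that, under the reference law,
$$
EF(\xi)=0,\qquad E[F(\xi)(1+\xi)^j]=E(1+\xi)^j\quad(1\le j\le J).\tag{14}
$$
The prior for $(\xi,(\pi_z))$ is the reference law reweighted in proportion to $\exp(100N\sum_z|E_z|\pi_z)$. It does not depend on $\theta$.

**2. The regression variables.** For $\lambda\in\{0,\pm1\}$, put
$$
V(\lambda)=1-a^2-a_1^2\lambda^2,\qquad \bar V=1-a^2-a_1^2/2 .
$$
Let $\zeta_0$ be uniform on $[-1,1]$. Define laws for a pair $(\lambda,\zeta)$ as follows.

- Under $\Lambda_0$, the variable $\lambda$ is symmetric with $E\lambda^2=1/2$, and $\zeta$ is an independent copy of $\zeta_0$.
- Under $\Lambda_\theta$, the variable $\lambda$ is symmetric with $E\lambda^2=1/2+\theta\kappa\bar V$. Given $\lambda$, the variable $\zeta$ has the polynomial density of degree at most $J$ on $[-1,1]$ whose moments of orders $0,\dots,J$ equal those of $\zeta_0+\theta\kappa V(\lambda)$.

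The prescribed moments differ from the uniform ones by $O_k(\kappa)$, so $d\Lambda_\theta/d\Lambda_0=1+O_k(\kappa)$. Choose $\kappa$ small enough that $\Lambda_\theta$ and
$$
\Lambda_0+F(\xi)(\Lambda_\theta-\Lambda_0)\tag{15}
$$
are probability laws for every $\xi$. Given the design variables, draw $(\lambda,\zeta)$ from (15) and set $\rho=\zeta-\theta\kappa V(\lambda)$.

Draw independent fair signs $\sigma_z$. With $y$ indexing blocks, define
$$
u=a_1\sum_y\lambda_y\varphi_y+a\sum_z\sigma_z\varphi_z,\qquad v=\sum_y\sum_{z\subset y}(ta+b\rho_y)\sigma_z\varphi_z,\qquad \tau=t+\theta\kappa ab\,\varphi_Q .
$$
Then
$$
v-\tau u=b\sum_y\sum_{z\subset y}\rho_y\sigma_z\varphi_z-ta_1\sum_y\lambda_y\varphi_y-\theta\kappa ab\,\varphi_Qu .
$$
This has $H^\beta$ norm $O(b\delta^{-\beta}+ta_1\Delta^{-\beta})$. Also $\|u\|_{H^\alpha}\lesssim a_1\Delta^{-\alpha}+a\delta^{-\alpha}$ and $\|\tau\|_{H^\gamma}\lesssim t+abh^{-\gamma}$. Thus (12) implies (11) for small $c_0$.

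Write $\tau_\theta=t+\theta\kappa ab$. On the site $E_z$,
$$
\begin{gathered}u=a_1\lambda+a\sigma_z,\qquad v=(ta+b\rho)\sigma_z,\\ w=ta^2+ab\rho+\tau_\theta V(\lambda)+a_1\lambda\sigma_z(ta+b\rho-2a\tau_\theta).\end{gathered}\tag{16}
$$

**3. The switch.** Condition on the locations and file labels of the records in the block. Their law does not depend on $\theta$.

Let $k_z$ be the number of records in $E_z$. Call a site *crowded* if $k_z\ge2$. Call the block *regular* if it has fewer than $k$ records showing the treatment, fewer than $k$ crowded sites, and fewer than $k$ records in each site.

The reweighting in Step 1 cancels the exponential factor of the Poisson likelihood. The posterior of the design variables is therefore the reference law reweighted by $\prod_z\pi_z^{k_z}$. In a regular block with $j$ crowded sites, (13) shows that the posterior of $\xi$ is the uniform law reweighted by $(1+\xi)^j$. By (14) and (15), the posterior of $(\lambda,\zeta)$ is
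$$
\Lambda_0\ \text{ if }j=0,\qquad \Lambda_\theta\ \text{ if }j\ge1 .
$$

**4. Regular blocks without a crowded site.** Each record has its own sign $\sigma_z$. Averaging over it replaces $(u,v,w)$ in (16) by
$$
\big(a_1\lambda,\ 0,\ ta^2+ab\zeta+tV(\lambda)\big).
$$
Neither this triple nor $\Lambda_0$ depends on $\theta$. The conditional laws of the block therefore agree.

**5. Regular blocks with a crowded site.** A treatment-free record alone in its site contributes the factor 1 after its sign is averaged. At most $J$ other records show a treatment or a response. The conditional density of the block is thus at least $2^{-J}$. It is the expectation of a product of at most $J$ factors, each affine in $\rho$.

Under $\Lambda_\theta$ and given $\lambda$, the first $J$ moments of $\rho$ are those of $\zeta_0$. We may therefore replace $\rho$ by a copy of $\zeta_0$ independent of $\lambda$ and of the signs. After this replacement, $\theta$ enters only through $\tau_\theta$ and $E_\theta\lambda^2$.

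Replacing $\tau_\theta$ by $t$ changes the density by $O_k(ab)$. The product is a polynomial in $a_1\lambda$, and $\lambda$ is symmetric. Changing $E\lambda^2$ therefore changes the density by $O_k(a_1^2)$. Hence the conditional squared Hellinger distance is at most $C_k(ab+a_1^2)^2$.

In case (i), $\theta$ enters only through $w$. The distance is zero unless the block contains a complete record.

In case (ii), the distance is zero unless at least two records show the treatment. Indeed, $v$ involves neither $\lambda$ nor $\tau_\theta$, so with at most one such record they appear in at most one factor. Averaging that factor over $\lambda$ removes the odd terms in (16). The only remaining dependence on $\theta$ is through
$$
\tau_\theta E_\theta V(\lambda)=\bar V(t+\theta\kappa ab)(1-\theta\kappa a_1^2).
$$
The part that is odd in $\theta$ equals $\theta\kappa\bar V(ab-ta_1^2)=0$.

**6. Counting.** Given the design, records showing the treatment have intensity at most $200N_A$, and all records together have intensity at most $200N$. By factorial moment bounds, a block is irregular with probability at most
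$$
(CN_A\Delta^d)^k+(CN^2\delta^d\Delta^d)^k+(\Delta/\delta)^d(CN\delta^d)^k .
$$

In case (i), a block has a complete record and a crowded site with probability $O(nN\delta^{2d})$.

In case (ii), an informative block contains two records showing the treatment and two records sharing a site. These pairs have two, one or no records in common. The probability is therefore at most a constant times
$$
N_A^2\Delta^d\delta^d+N_A^2N\Delta^{2d}\delta^d+N_A^2N^2\Delta^{3d}\delta^d\le\Delta^d\delta^dW .
$$

The Poisson mixtures are products over the $(h/\Delta)^d$ blocks, and they agree outside $Q$. Average the conditional distances over the locations, using the bound 2 for irregular blocks, and sum over blocks. ∎

### B.4 Calibration

**Lemma 7 (Unknown-design converse).** *Fix $\nu>0$. If $r_*\in\{r_3,r_5\}$ and $r_*$ is below a constant depending on $\nu$, then $R\ge c_\nu r_*^{1+\nu}$.*

*Proof.* Set $r=r_*$, so all of (C1)–(C5) hold. We first choose a nominal block side $\Delta_0\ge\delta_0$ with
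$$
N_A\Delta_0^d\le1,\qquad N\delta_0^d\le1,\qquad N^2\delta_0^d\Delta_0^d\le1.\tag{17}
$$

- **If $r=r_3$,** take $\Delta_0=\delta_0$. Then $nN\delta_0^d=K\le n$ gives (17).
- **If $r=r_5$ and $\alpha\ge\beta$,** take $\Delta_0=\delta_1$ and $t_0=1$. Equality in (C5), with (C4), gives $N_A^2N^2\delta_0^d\Delta_0^{2d}\le K\le N_A^2\Delta_0^d$. This proves the third inequality in (17), and the second follows because $\delta_0\le\Delta_0$. With (C3), the same equality gives $N_A^2N\delta_0^d\Delta_0^d\le K\le N_AN\delta_0^d$, which proves the first.
- **If $r=r_5$ and $\alpha<\beta$,** take $t_0=\min(1,N^{-2\beta/d}/r)$ and $\Delta_0=(rt_0)^{1/(2\beta)}$. Equality in (C5), with (C4), gives $t_0\ge t_*$, so $\Delta_0\ge\delta_0$. Also $N\Delta_0^d\le1$, which gives (17).

In all cases $\Delta_0\le h$, because $N_Ah^d\ge1$. In both cases with $r=r_5$ we also have
$$
N_A^2\delta_0^d(1+N\Delta_0^d)^2\le4Kt_0^2,\qquad (r/t_0)^{1/2}\le\Delta_0^\alpha,\qquad (rt_0)^{1/2}\le\Delta_0^\beta .\tag{18}
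$$
For $\alpha<\beta$, the middle inequality uses $r/t_*=\delta_0^{2\alpha}$.

Put $\varrho=r^{\nu/2}$. Take a grid with $\Delta\asymp\varrho\Delta_0$ and $\delta\asymp\varrho\delta_0$, rounding down, so that $\Omega\le\varrho^d$. Set
$$
a=c\varrho\delta_0^\alpha,\qquad b=c^2\varrho\delta_0^\beta .
$$
For $r=r_3$, use case (i) of Theorem 4. For $r=r_5$, use case (ii) with $t=ct_0$ and $a_1=c\varrho(r/t_0)^{1/2}$, so that $ta_1^2=ab=c^3\varrho^2r$. Since $\alpha,\beta\le1$, and by (18) in the second case, the bounds (12) hold for small $c$.

Equality in (C3), or the first bound in (18), gives
$$
(ab+a_1^2)^2h^d\delta^dW\lesssim\varrho^d .
$$
Choose $k$, depending on $\nu$, such that $(k-1)\nu/2>1/(\alpha+\beta)$. Then $\delta^{-d}(C\Omega)^k\to0$ as $r\to0$. Hence $H^2\le1/4$ for small $r$, and Lemma 5 gives $R\ge\kappa ab/6=c_\nu r^{1+\nu}$. ∎

## C Acquisition consequences

*Proof of Proposition 1.* We have $D/D_0=1+q_*$ and $D_1\le D$. In particular $r_4,r_5\le N_A^{-2/D}$.

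1. The three inequalities are (C2)–(C4) at $r=r_1$, where $K=n$. It remains to derive (C5) from them. Condition (C3) reads $N\delta_0^d\ge1$. If $\alpha\ge\beta$, then $N_A^2\delta_0^d(N\delta_1^d)^2\ge N_A^2\delta_1^d\ge K$. If $\alpha<\beta$, then $N^{-2\beta/d}/r\le\delta_0^{2\beta}/r=t_*$, and (C4) implies (C5).

2. If $N_A\ge N_Y$, then $r_2\ge N_A^{-2/D}\ge\max(r_4,r_5)$, which gives the formula. The minimum equals $nN_A$ if $m_Y=0$. It lies between $nN_A$ and $2nN_A$ if $m_X=0$.

3. If $N_A=n$, then $r_4=n^{-2/D_1}$, while $r_2,r_3,r_5$ tend to zero as $m_Y\to\infty$. For $\gamma=\infty$, the inequality $D_1\le4$ is equivalent to $d\le4\bar\alpha$.

4. If $N_A=n$, the first entry attains the minimum in (2) exactly when $N\le n^{d/(\bar\alpha D)}$. Then $r_5=n^{-2/D}\ge\max(r_2,r_3,r_4)$. ∎

## D Proofs of the main results

*Proof of Theorem 1.* If $r_*$ exceeds a fixed constant, the zero estimator suffices because $|\tau|\le1$. Otherwise condition on the screening event of Appendix A.

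Suppose $\|t_k-\tau_Q\|\le\rho_k$, and condition on the folds used so far. By Lemma 4, Chebyshev's inequality and Hoeffding's inequality for the medians,
$$
\|\hat G_k-G\|\lessapprox r+r^\alpha\rho_k
$$
with probability at least $1-r^2$. Projection onto $\mathcal K$ does not increase the distance to $\tau_Q$. On this event, Lemma 1 therefore gives
$$
\|t_{k+1}-\tau_Q\|\le\Big\{1-\frac{c_1}{C_1}+C(\delta^\alpha+\ell^{-1}+\ell^Cr^\alpha)\Big\}\rho_k+C\ell^Cr\le\rho_{k+1}
$$
for small $r$ and large $C_2$.

The induction starts from $\|\tau_Q\|\le C_0$. After $O(\ell)$ steps, $\rho_k\lessapprox r$. Each step has $O(\ell)$ runs and each run uses $O(\ell)$ folds, so the folds suffice.

Since $\tau_Q(x_0)=\tau(x_0)$, the final error is $\lessapprox r$ outside an event of probability $O(r+\ell r^2)$. On that event the error is at most $C_0+1$. ∎

*Proof of Theorem 2.* The upper bound is Theorem 1.

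If $r_*\in\{r_1,r_2,r_4\}$, the lower bound follows from Lemma 6 and $R\ge R^p$. Otherwise Lemma 7 applies, unless $r_*$ exceeds a constant depending on $\nu$. In that remaining case, $r_*\le n^{-1/D}$ shows that $n$ is bounded. Lemma 6 then gives $R\ge cr_1\ge c_\nu$. ∎

*Proof of Theorem 3.* The lower bound is Lemma 6. An estimator that is given $p$ can simulate any number of covariate-only records. Doing so leaves $r_1,r_2,r_4$ unchanged and sends $r_3$ and $r_5$ to zero. Simulate enough records that $r_*=r_p$, and apply Theorem 1. ∎
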